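\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\dnot}{\mathit{not}\,}
\newcommand{\At}{\mathit{At}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\SM}{\mathit{SM}}
\newcommand{\LR}{\mathit{LR}}
\newcommand{\WFM}{\mathit{WFM}}
\newcommand{\Sem}{\mathit{Sem}}

\title{A relevant and cumulative 2-valued semantics for all normal logic programs, stable whenever possible on the finite ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Pinto and Pereira proposed the Minimal Hypotheses semantics as an extension of the Stable Models (SM) semantics with model existence, relevance and cumulativity, for programs without infinite descending chains. The last two properties were later refuted. We define the Last Resort (LR) semantics, which has all three, for whole sets of models and for all ground normal programs. It retains every stable model, agrees with the Well-Founded Model, and adds no model to an order-consistent program. Without infinite descending chains, its models are also minimal and obey the splitting theorem; neither is attainable for all programs.

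On finite programs, LR is optimal in two respects among the extensions of SM that select classical models and satisfy existence, cumulativity, splitting, and reduction by facts and unfounded sets. First, if any such extension gives a program exactly its stable models, then so does LR. Second, brave and cautious reasoning with LR are $\Sigma_2^P$- and $\Pi_2^P$-complete, and every such extension is that hard under randomized reductions.
\end{abstract}

\section{Background}

\begin{definition}[Normal Logic Program]
A \emph{program} $P$ consists of a set $\At(P)$ of ground atoms and a set of rules
\[ h\leftarrow b_1,\dots,b_n,\dnot c_1,\dots,\dnot c_m \qquad (n,m\geq 0\text{ finite}) \]
over these atoms. It is \emph{finite} if $\At(P)$ is. An \emph{interpretation} is a subset of $\At(P)$, and a \emph{model} is an interpretation that satisfies every rule classically. A \emph{classical consequence} is an atom that belongs to every model. A set $X$ of atoms is \emph{unfounded} if every rule with head in $X$ has a positive body atom in $X$.
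\end{definition}

A set of atoms will also be read as a set of facts, or of positive literals.

\begin{definition}[Closed set, chain-free program]
An atom \emph{depends directly} on the atoms in the bodies of its rules. A set $U\subseteq\At(P)$ is \emph{closed} if it contains every atom on which one of its members depends directly. In that case $P_U$ is the program over $U$ formed by the rules with head in $U$. A program is \emph{chain-free} if there is no infinite sequence of distinct atoms each depending directly on the next.
\end{definition}

A \emph{partial interpretation} $I$ is a consistent set of literals. Its true and false atoms form the sets $I^+$ and $I^-$, and $\dom(I)=I^+\cup I^-$. It is \emph{total} if $\dom(I)=\At(P)$. We use the following notation.
\begin{itemize}
\item $I|_D$ is the set of literals of $I$ whose atoms are in $D$.
\item $Z-I$ is the result of removing from a set $Z$ of atoms or literals all members whose atom is in $\dom(I)$.
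\item For an interpretation $M$, $M[D]=(M\cap D)\cup\dnot(D\setminus M)$. We say that $M$ and $I$ \emph{agree} if $M[\dom(I)]=I$.
\end{itemize}

\begin{definition}[Evaluation]
The program $P/I$ has the atoms $\At(P)-I$. To obtain its rules, delete from $P$ each rule with head in $\dom(I)$ or with a body literal false in $I$, and erase from the other bodies the literals true in $I$. We call $I$ \emph{safe} for $P$ if each rule with head in $I^-$ has a body literal false in $I$.
\end{definition}

For a partial interpretation $J$ of $P/I$ we have $(P/I)/J=P/(I\cup J)$. If $U$ is closed in $P$, then $U-I$ is closed in $P/I$ and $(P/I)_{U-I}=P_U/(I|_U)$. These identities are used without further mention.

\begin{proposition}[Classical models]\label{p:class}
\begin{enumerate}
\item[(a)] Let $M$ agree with $I$. If $M$ is a model of $P$, then $M-I$ is a model of $P/I$. The converse holds when $I$ is safe.
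\item[(b)] Let $U$ be closed. Models of $P$ restrict to models of $P_U$, and a model $N$ of $P_U$ extends to the model $N\cup(\At(P)\setminus U)$ of $P$.
\item[(c)] If $X$ is unfounded, then $\At(P)\setminus X$ is a model.
\item[(d)] Every model includes a minimal model.
\end{enumerate}
\end{proposition}
\begin{proof}
Items (a)--(c) are immediate, rule by rule. As bodies are finite, the intersection of a chain of models is a model, so Zorn's lemma gives (d). \qed
\end{proof}

The reduct $P^M$ drops the rules containing some $\dnot c$ with $c\in M$ and erases the other negative literals. Its least model $\Gamma_P(M)$ is antimonotone in $M$. The \emph{stable models} \cite{GL} are the fixed points of $\Gamma_P$, and they form the set $\SM(P)$.

A set $X$ is \emph{unfounded with respect to} $I$ if each rule with head in $X$ has a body literal false in $I$ or a positive body atom in $X$. The \emph{Well-Founded Model} $\WFM(P)$ \cite{VRS} is the limit of an increasing sequence of partial interpretations $W_\gamma$. Here $W_0=\emptyset$ and unions are taken at limits. The stage $W_{\gamma+1}$ makes true the heads of the rules whose bodies are true in $W_\gamma$, and makes false the greatest set unfounded with respect to $W_\gamma$.

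A \emph{splitting sequence} is an increasing sequence $(U_\alpha)_{\alpha\leq\lambda}$ of closed sets, with unions at limits, from $U_0=\emptyset$ to $U_\lambda=\At(P)$.

\begin{proposition}[Stable and well-founded models]\label{p:sm}
\begin{enumerate}
\item[(a)] Stable models are minimal models and agree with $\WFM(P)$.
\item[(b)] For closed $U$: $M\in\SM(P)$ iff $M\cap U\in\SM(P_U)$ and $M\setminus U\in\SM(P/M[U])$.
\item[(c)] For a splitting sequence: $M\in\SM(P)$ iff, for all $\alpha<\lambda$, the set $M\cap(U_{\alpha+1}\setminus U_\alpha)$ is a stable model of $P_{U_{\alpha+1}}/M[U_\alpha]$.
\item[(d)] For $T=\WFM(P)^+$ and $V=\At(P)\setminus\WFM(P)^-$ we have $\Gamma_P(T)=V$ and $\Gamma_P(V)=T$.
\item[(e)] If $M\in\SM(P)$ agrees with $I$, then $M-I\in\SM(P/I)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Item (a) is from \cite{GL,VRS}, items (b) and (c) are from \cite{LT}, and (d) is from \cite{VG}. In (e), $M-I$ is a model of $P/I$, so it includes $\Gamma_{P/I}(M-I)$. Each atom of $M-I$ has a derivation from $P^M$, and the rules used have bodies true in $M$. Cutting it at the atoms of $I^+$ gives a derivation from $(P/I)^{M-I}$. \qed
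\end{proof}

\begin{definition}[Signed and order-consistent programs]
A program is \emph{signed} if its atoms can be divided into two sides so that, in each rule, the positive body atoms are on the side of the head and the negated ones are on the other side. It is \emph{order-consistent} if it has a splitting sequence such that, for each $\alpha$, the rules with head in $U_{\alpha+1}\setminus U_\alpha$ form a signed program once the literals over $U_\alpha$ are erased.
\end{definition}

This is the form that Lifschitz and Turner \cite{LT} gave to the condition of Fages \cite{Fages}. It covers all locally stratified programs and all finite programs without odd loops over negation.

\section{Motivation}

Under the Stable Models (SM) semantics a program may have no model, the answer to a query may depend on rules the query never calls, and storing a proved atom as a fact may change other answers. Pinto and Pereira \cite{PP} introduced the Minimal Hypotheses (MH) semantics to remove these three defects while keeping all stable models.

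An MH model is a total Well-Founded Model of some $P\cup H$. The hypotheses $H$ are taken from the atoms that remain negated in a simplified form of $P$, its layered remainder. The set $H$ must be empty, or minimal among the non-empty sets that give a total model. Abrantes and Pereira \cite{AP} showed that MH is in fact neither relevant nor cumulative. Four rules exhibit both failures.

\begin{example}[MH loses relevance and cumulativity]\label{e:mh}
Consider
\[ p\leftarrow\dnot p\qquad q\leftarrow\dnot p\qquad a\leftarrow\dnot q\qquad s\leftarrow\dnot s,\dnot q. \]
The minimal sets of hypotheses are $\{p,q\}$ and $\{p,s\}$, with models $\{p,q\}$ and $\{p,a,s\}$. So $p$ is true in all MH models and $a$ is not. The rules relevant to $a$ are the first three, and their only MH model is $\{p,a\}$. Also, once $p$ is stored as a fact, the layered remainder loses every occurrence of $q$, and the only MH model is $\{p,a,s\}$.
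\end{example}

\subsection{The Intended Behaviour}

Restoring the three properties is not enough, since the set of all classical models already has them. A useful extension should keep the structural laws of SM, and it should leave a program alone when its stable models cause no trouble.

\begin{example}[A harmless odd loop and a harmful one]\label{e:two}
Let
\[
P_1=\{a\leftarrow\dnot b;\ \ b\leftarrow\dnot a,\dnot b\},\qquad
P_2=\{a\leftarrow\dnot b;\ \ b\leftarrow c,\dnot a;\ \ c\leftarrow a\}.
\]
The only stable model of $P_1$ is $\{a\}$, and storing $a$ changes nothing. MH nevertheless adds $\{b\}$, as does the minimal model semantics. The only stable model of $P_2$ is $\{a,c\}$, but storing $c$ creates the stable model $\{b,c\}$. Hence no cumulative extension of SM can leave $P_2$ alone.
\end{example}

We want a single semantics that tells these two situations apart.

\subsection{Formal Requirements}

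A \emph{semantics} $\Sem$ assigns to each program a set of its classical models.

\begin{definition}[Properties of a semantics]\label{d:props}
Each condition below is required for all programs $P$ in the class considered and all closed sets $U$.
\begin{description}
\item[Existence.] $\Sem(P)\neq\emptyset$.
\item[Extension.] $\SM(P)\subseteq\Sem(P)$.
\item[Relevance.] $\Sem(P_U)=\{M\cap U:M\in\Sem(P)\}$.
\item[Cumulativity.] $\Sem(P\cup K)=\Sem(P)$ for every $K\subseteq\bigcap\Sem(P)$.
\item[Reduction.] If $I$ is a set of facts of $P$, or $I=\dnot X$ with $X$ unfounded, then $\Sem(P)=\{I^+\cup N:N\in\Sem(P/I)\}$.
\item[Splitting.] $M\in\Sem(P)$ iff $M\cap U\in\Sem(P_U)$ and $M\setminus U\in\Sem(P/M[U])$.
\item[Minimality.] All members of $\Sem(P)$ are minimal models of $P$.
\end{description}
A semantics is \emph{admissible} if it has Existence, Extension, Cumulativity, Reduction and Splitting on finite programs.
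\end{definition}

Reduction, Splitting and Minimality are laws of SM itself. Our Relevance and Cumulativity imply the versions in \cite{PP}, which follow Dix \cite{Dix} and compare only the atoms true in all models. For Relevance, take the least closed set containing the queried atom.

The rest of the paper constructs the Last Resort semantics $\LR$ and proves the following.

\begin{theorem}[Main theorem]\label{t:main}
\begin{enumerate}
\item On all programs, $\LR$ has Existence, Extension, Relevance, Cumulativity and Reduction, and all its models agree with the Well-Founded Model. For order-consistent $P$, $\LR(P)=\SM(P)$.
\item On chain-free programs, $\LR$ also has Splitting and Minimality. No semantics with the properties in item 1 has either of these on all programs.
\item If $P$ is finite and $\Sem(P)=\SM(P)$ for some admissible $\Sem$, then $\LR(P)=\SM(P)$. On finite programs, $\LR$ is the greatest admissible semantics with Minimality that has this property.
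\item On finite programs, brave and cautious reasoning with $\LR$ are $\Sigma_2^P$-complete and $\Pi_2^P$-complete. Every admissible semantics is as hard under randomized reductions, and under many-one reductions if it has Minimality.
\end{enumerate}
\end{theorem}

Item 1 is proved in Theorems \ref{t:exist}, \ref{t:rel}, \ref{t:cum} and \ref{t:oc}, item 2 in Theorem \ref{t:split} and Proposition \ref{p:yablo}, item 3 in Theorems \ref{t:opt} and \ref{t:great}, and item 4 in Theorems \ref{t:hard} and \ref{t:compl}.

\section{Program Transformations}

We evaluate programs step by step. A step, or \emph{move}, is a partial interpretation of the current program. Two repertoires of moves will be used, one in this section and one in the next.

\begin{definition}[Run]
A \emph{run} of $P$ is a sequence $(I_\alpha)_{\alpha\leq\lambda}$, with $I_0=\emptyset$ and unions at limits, in which $I_{\alpha+1}=I_\alpha\cup m_\alpha$ for a move $m_\alpha$ on $P/I_\alpha$. Its \emph{end} is $I_\lambda$.
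\end{definition}

A run of $P$ that ends in $I$ can be continued by any run of $P/I$. Every move used below is safe for the program on which it is made. By induction, the end of every run is therefore safe for $P$.

\subsection{Tame Programs}

\begin{definition}[Greedy move, tame program]
The \emph{greedy moves} on a program $Q$ are:
\begin{enumerate}
\item[(g1)] $\dnot X$, where $X$ is unfounded in $Q$;
\item[(g2)] any set of atoms included in every stable model of $Q$;
\item[(g3)] $N[U]$, where $U$ is closed in $Q$ and $N\in\SM(Q_U)$.
\end{enumerate}
A \emph{greedy state} is the end of a run of greedy moves. A program is \emph{tame} if each of its greedy states agrees with one of its stable models.
\end{definition}

Since $\emptyset$ is a greedy state, a tame program has a stable model. In Example \ref{e:two}, the greedy states of $P_1$ are $\emptyset$, $\{a\}$ and $\{a,\dnot b\}$, so $P_1$ is tame. The program $P_2$ is not: play $\{c\}$ and then $\{b,\dnot a\}$.

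\begin{lemma}[Tameness is inherited]\label{l:tame}
Let $P$ be tame, $J$ a greedy state and $U$ a closed set.
\begin{enumerate}
\item[(a)] If $M$ agrees with $J$, then $M\in\SM(P)$ iff $M-J\in\SM(P/J)$.
\item[(b)] The programs $P/J$ and $P_U$ are tame.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) One direction is Proposition \ref{p:sm}(e). If $M-J\in\SM(P/J)$, a move (g3) leads from $J$ to the total greedy state $M[\At(P)]$, so $M$ is stable.

(b) If $J'$ is a greedy state of $P/J$, then $J\cup J'$ agrees with some $M\in\SM(P)$, and $J'$ agrees with $M-J\in\SM(P/J)$.

A greedy move on a closed part of a program is a greedy move on the whole program. For (g2) this holds because stable models restrict to stable models. So a greedy state of $P_U$ is one of $P$. It agrees with some $M\in\SM(P)$, hence with $M\cap U\in\SM(P_U)$. \qed
\end{proof}

\subsection{Signed Programs}

In an infinite run, an atom made true by (g2) might wait forever for its support. We show that this does not happen in signed programs.

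\begin{lemma}[Well-founded literals persist]\label{l:wf}
If $J\cup\WFM(Q)$ is consistent, then $\WFM(Q)\subseteq J\cup\WFM(Q/J)$.
\end{lemma}
\begin{proof}
Put $W'=\WFM(Q/J)$ and assume inductively that $W_\gamma\subseteq J\cup W'$. By consistency, the literals of $W_{\gamma+1}$ over $\dom(J)$ are in $J$.

An atom of $W_{\gamma+1}^+-J$ has a rule with body true in $W_\gamma$. That rule survives in $Q/J$ with a body true in $W'$, so the atom is true in $W'$.

Now take a surviving rule with head in $X=W_{\gamma+1}^--J$. If it has a literal false in $W_\gamma$, that literal is not false in $J$, so it remains in the rule and is false in $W'$. Otherwise it has a positive body atom in $W_{\gamma+1}^-$. This atom is not in $J^+$, by consistency, and not in $J^-$, as the rule survives. So it is in $X$. Thus $X$ is unfounded in $Q/J$ with respect to $W'$, and hence false in $W'$. Limit stages are immediate. \qed
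\end{proof}

\begin{proposition}[Signed programs are tame]\label{p:signed}
Every signed program, finite or not, is tame.
\end{proposition}
\begin{proof}
We first recall a known argument (see \cite{Turner} for this subject). Let $Q$ be signed, with one side $S$, and let $T,V$ be as in Proposition \ref{p:sm}(d). The part of $\Gamma_Q(Y)$ on either side depends only on the part of $Y$ on the other side. Hence $(T\cap S)\cup(V\setminus S)$ and $(V\cap S)\cup(T\setminus S)$ are stable, and
\begin{equation}\label{eq:signed}
\SM(Q)\neq\emptyset,\qquad \textstyle\bigcap\SM(Q)=\WFM(Q)^+.
\end{equation}
Evaluations of a signed program are signed. By \eqref{eq:signed} and Proposition \ref{p:sm}(a,b), each greedy move on a signed program agrees with a stable model. It is therefore consistent with the Well-Founded Model.

Let $(J_\alpha)_{\alpha\leq\lambda}$ be a greedy run of $Q$. After appending a move (g3) we may assume that $J_\lambda=M[\At(Q)]$ for some $M$. We must show that $M$ is stable. Put $Q_\alpha=Q/J_\alpha$ and $F_\alpha=J_\alpha\cup\WFM(Q_\alpha)$.

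We prove by induction on $\beta$ that $F_\alpha\subseteq F_\beta$ for $\alpha<\beta$. First, $J_\beta\cup F_\alpha$ is consistent. For $\beta=\gamma+1$ this holds because $J_\beta\cup F_\gamma$ is consistent and $F_\alpha\subseteq F_\gamma$. For limit $\beta$, both sets lie in the union of the chain $(F_\gamma)_{\gamma<\beta}$. Lemma \ref{l:wf}, applied to $Q_\alpha$ and $J_\beta-J_\alpha$, now gives $F_\alpha\subseteq F_\beta$. Since $F_\lambda=J_\lambda$, it follows that $M$ agrees with every $\WFM(Q_\alpha)$.

By safety $M$ is a model, so $L=\Gamma_Q(M)\subseteq M$. It remains to show $J_\alpha^+\subseteq L$ for all $\alpha$, and only successor steps need an argument. Suppose $J_\alpha^+\subseteq L$ and put $L_\alpha=\Gamma_{Q_\alpha}(M-J_\alpha)$. Each rule of the reduct defining $L_\alpha$ is a rule of $Q^M$ with atoms of $J_\alpha^+$ erased, so $L_\alpha\subseteq L$. The atoms that the next move makes true lie in $L_\alpha$. For (g3), they form a stable model of a closed part of $Q_\alpha$, and $M$ coincides with it on that part. For (g2), use \eqref{eq:signed}: with $T,V$ taken for $Q_\alpha$, we have $M-J_\alpha\subseteq V$ and so $T=\Gamma_{Q_\alpha}(V)\subseteq L_\alpha$. Hence $M=L$. \qed
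\end{proof}

\section{Last Resort Semantics}

\subsection{Choosing Where to Hypothesize}

We allow a non-stable choice only in a lowest component of the program, and only when nothing else can be done there.

\begin{definition}[Knot]
A \emph{knot} of $Q$ is a minimal non-empty closed set $C$ such that $Q_C$ is not tame, has no non-empty unfounded set, and has no classical consequence.
\end{definition}

\begin{definition}[Sites and options]
A program $Q$ has four kinds of \emph{sites} $D\subseteq\At(Q)$, each with its \emph{options}:
\begin{center}
\begin{tabular}{c@{\quad}l@{\qquad}l}
kind & site $D$ & options\\ \hline
(u) & an unfounded set & $\dnot D$\\
(c) & a set of classical consequences & $D$\\
(s) & a closed set with $Q_D$ tame & $N[D]$, for $N\in\SM(Q_D)$\\
(k) & a knot & $N[D]$, for $N$ a minimal model of $Q_D$
\end{tabular}
\end{center}
A site is always taken together with its kind. The empty set counts as a site of each kind, with the single option $\emptyset$.
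\end{definition}

Every site has an option. By Proposition \ref{p:class}(d), each atom of a knot is false in some option.

\subsection{Definition}

From now on an unqualified \emph{move} is an option of a site, and a \emph{state} is the end of a run of such moves.

\begin{definition}[Last Resort model]
A state $I$ of $P$ is \emph{final} if $P/I$ has no non-empty site. An \emph{LR model} of $P$ is a model of $P$ that agrees with a final state. The set of LR models is $\LR(P)$.
\end{definition}

Final states of chain-free programs turn out to be total. Thus the definition leaves a free choice at the end only in the presence of infinite chains.

\begin{example}[LR models of the earlier programs]
In Example \ref{e:mh}, $p$ is a classical consequence. After that move $\{q\}$ is unfounded, and then $a$ and $s$ are classical consequences. The LR model is $\{p,a,s\}$. In Example \ref{e:two}, $\LR(P_1)=\{\{a\}\}$, while $\At(P_2)$ is a knot and $\LR(P_2)=\{\{a,c\},\{b\}\}$. The vacation program of \cite{PP} is a loop of three negations. It is a knot, and it gets the three models intended there.
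\end{example}

That these lists are complete follows from Theorem \ref{t:order} below: the order of the moves does not matter.

\subsection{Properties}

\begin{lemma}[Moves are local]\label{l:local}
Let $U$ be closed in $Q$. Every site of $Q_U$ is a site of $Q$, with the same kind and options. If $m$ is a move on $Q$, then $m|_U$ is a move on $Q_U$. Consequently, states of $Q_U$ are states of $Q$, and if $J$ is a state of $Q$ then $J|_U$ is a state of $Q_U$.
\end{lemma}
\begin{proof}
The first assertion follows from the definitions and Proposition \ref{p:class}(b). For the second, let $m$ be an option of $D$. In kind (u), $D\cap U$ is unfounded in $Q_U$. In kind (c), it consists of classical consequences of $Q_U$, by Proposition \ref{p:class}(b). In kind (s), $Q_{D\cap U}$ is tame by Lemma \ref{l:tame}, and $m|_U$ is an option by Proposition \ref{p:sm}(b). In kind (k), the closed set $D\cap U$ is $\emptyset$ or $D$. The assertions on states follow by induction along a run. \qed
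\end{proof}

Say that a partial interpretation $J$ \emph{preserves} a site $D$ of $Q$ if
\begin{itemize}
\item $D-J$ is a site of $Q/J$ of the same kind, and
\item whenever $\dom(o)=D$ and $o\cup J$ is consistent, $o$ is an option of $D$ iff $o-J$ is an option of $D-J$.
\end{itemize}

\begin{lemma}[Sites persist]\label{l:persist}
Every state $J$ of $Q$ preserves every site $D$ of $Q$.
\end{lemma}
\begin{proof}
\emph{Kind (u).} No move on a program $R$ makes true an atom of an unfounded set $X$ of $R$. For moves (u) this is trivial, and for moves (c) it follows from Proposition \ref{p:class}(c). For a site $E$ of kind (s) or (k), the set $X\cap E$ is unfounded in $R_E$. It is then false in all stable models of $R_E$ in the first case, and empty in the second.

If $I^+\cap D=\emptyset$, then $D-I$ is unfounded in $Q/I$. Induction along a run therefore gives $J^+\cap D=\emptyset$, and both conditions follow.

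\emph{Kind (c).} As $J$ is safe, $J^+\cup N$ is a model of $Q$ for each model $N$ of $Q/J$, and such an $N$ exists. So $D\cap J^-=\emptyset$, and $D-J$ consists of classical consequences of $Q/J$.

\emph{Kind (s).} A tame program has no knot, since its closed parts are tame. Its classical consequences belong to all its stable models. So each move on a tame program is greedy. By Lemma \ref{l:tame}(b) and induction, each state of a tame program is a greedy state. By Lemma \ref{l:local} this applies to the state $J|_D$ of $Q_D$, and Lemma \ref{l:tame} gives both conditions.

\emph{Kind (k).} The only non-empty site of $Q_D$ is the knot $D$. Hence the state $J|_D$ of $Q_D$ is empty or is an option of $D$. In the first case $(Q/J)_D=Q_D$. In the second, $D-J=\emptyset$ and the only $o$ to consider is $J|_D$. \qed
\end{proof}

\begin{lemma}[Consistent runs can be merged]\label{l:merge}
If $I$ and $J$ are states of $P$ and $I\cup J$ is consistent, then $J-I$ is a state of $P/I$.
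\end{lemma}
\begin{proof}
Take runs $(I_\alpha)_{\alpha\leq\lambda}$ and $(J_\beta)_{\beta\leq\mu}$ ending in $I$ and $J$, with moves $m_\alpha$ and $n_\beta$. We prove two statements by lexicographic induction on $(\alpha,\beta)$.
\begin{itemize}
\item $A(\alpha,\beta)$: if $\beta<\mu$, then $n_\beta-I_\alpha$ is a move on $P/(I_\alpha\cup J_\beta)$.
\item $B(\alpha,\beta)$: if $\alpha<\lambda$, then $m_\alpha-J_\beta$ is a move on $P/(I_\alpha\cup J_\beta)$.
\end{itemize}
The statements $B(\alpha',\beta)$ for $\alpha'<\alpha$ say that $(I_{\alpha'}-J_\beta)_{\alpha'\leq\alpha}$ is a run of $P/J_\beta$. Its end is consistent with $n_\beta$, and it preserves the site of $n_\beta$ by Lemma \ref{l:persist}. This gives $A(\alpha,\beta)$. Symmetrically, the statements $A(\alpha,\beta')$ for $\beta'<\beta$ give $B(\alpha,\beta)$. Finally, the statements $A(\lambda,\beta)$ say that $(J_\beta-I)_{\beta\leq\mu}$ is a run of $P/I$. \qed
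\end{proof}

\begin{theorem}[LR models do not depend on the order of the moves]\label{t:order}
\begin{enumerate}
\item[(a)] A model $M$ of $P$ is an LR model iff, for every state $I$ that agrees with $M$ and every site $D$ of $P/I$, $M[D]$ is an option of $D$.
\item[(b)] If an interpretation $M$ agrees with a state $I$, then $M\in\LR(P)$ iff $M-I\in\LR(P/I)$.
\end{enumerate}
\end{theorem}
\begin{proof}
$\Rightarrow$: Let the model $M$ agree with a final state $J$ and with a state $I$. By Lemma \ref{l:merge}, $I-J$ is a state of $P/J$, so it is empty and $I\subseteq J$. By the same lemma, $J-I$ is a state of $P/I$, and it is final. With Proposition \ref{p:class}(a) this gives $M-I\in\LR(P/I)$. Moreover, $J-I$ preserves each site $D$ of $P/I$. The site $D-J$ of $P/J$ is empty, so $M[D]-J=\emptyset$ is its option. Hence $M[D]$ is an option of $D$.

$\Leftarrow$: For (a), keep playing $M[D]$ on non-empty sites $D$, taking unions at limits. The domain grows at each step, so the run stops. Its end is a final state that agrees with $M$. For (b), concatenate the two runs; $M$ is a model because $I$ is safe. \qed
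\end{proof}

\begin{theorem}[LR guarantees existence and extends the Stable Models]\label{t:exist}
On all programs, $\LR$ has Existence, Extension and Reduction. Every state agrees with some LR model, and every LR model agrees with $\WFM(P)$.
\end{theorem}
\begin{proof}
Continue a given state by non-empty moves until it becomes a final state $J$. By safety, $\At(P)\setminus J^-$ is a model, so it is an LR model.

Let $M\in\SM(P)$ agree with a state $I$. By Proposition \ref{p:sm}, $M-I$ is a stable model of $P/I$. It thus avoids all unfounded sets and contains all classical consequences of $P/I$. On each closed set it restricts to a stable, hence minimal, model. So $M\in\LR(P)$ by Theorem \ref{t:order}(a).

The partial interpretations in Reduction are the unique options of sites (c) and (u). All LR models agree with them by Theorem \ref{t:order}(a), and part (b) gives the required equality.

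The atoms of $W_{\gamma+1}^--W_\gamma$ form an unfounded set of $P/W_\gamma$. The atoms of $W_{\gamma+1}^+-W_\gamma$ are facts of $P/W_\gamma$, and remain so when the former are made false. Thus $\WFM(P)$ is reached by moves (u) and (c) alone. By Theorem \ref{t:order}(a) and induction, each LR model agrees with all these moves. \qed
\end{proof}

\subsection{Relevance}

\begin{theorem}[LR is relevant]\label{t:rel}
For every program $P$ and closed set $U$, $\LR(P_U)=\{M\cap U:M\in\LR(P)\}$.
\end{theorem}
\begin{proof}
$\supseteq$: If $J$ is a final state of $P$, then $J|_U$ is a final state of $P_U$ by Lemma \ref{l:local}. Models restrict to models.

$\subseteq$: Let the model $N$ of $P_U$ agree with the final state $I$ of $P_U$. Then $I$ is a state of $P$; continue it to a final state $J$ of $P$. The continuation restricts to a run of $P_U/I$, so $J|_U=I$. By Proposition \ref{p:class}(a,b), the model $N-I$ of $P_U/I=(P/J)_{U-J}$ extends to a model $N'$ of $P/J$. By safety, $J^+\cup N'$ is an LR model of $P$, and its restriction to $U$ is $N$. \qed
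\end{proof}

\begin{theorem}[Without infinite chains, LR models split and are minimal]\label{t:split}
On chain-free programs, final states are total and $\LR$ has Splitting and Minimality.
\end{theorem}
\begin{proof}
Let $Q$ be chain-free with $\At(Q)\neq\emptyset$, and let $cl(a)$ be the least closed set containing $a$. Suppose $Q$ has no minimal non-empty closed set. Then there are atoms with $cl(a_0)\supsetneq cl(a_1)\supsetneq\cdots$. Join each $a_i$ to $a_{i+1}$ by a dependency path. No atom of that path is in $cl(a_{i+2})$, so the resulting infinite walk visits each atom finitely often. Erasing its cycles leaves an infinite chain, a contradiction.

So there is a minimal non-empty closed set $C$. Either $C$ is a knot, or $Q_C$ has a non-empty site of another kind. In both cases $Q$ has a non-empty site. Since evaluation preserves chain-freeness, final states are total.

\emph{Splitting.} If $M\in\LR(P)$, then $M\cap U\in\LR(P_U)$ by Theorem \ref{t:rel}. Whenever $M\cap U\in\LR(P_U)$, totality shows that $M[U]$ is a state of $P_U$, and so of $P$. Theorem \ref{t:order}(b) then says that $M\in\LR(P)$ iff $M\setminus U\in\LR(P/M[U])$.

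\emph{Minimality.} Let a run $(I_\alpha)$ end in $M[\At(P)]$, and let $M'\subseteq M$ be a model. Suppose $M'$ agrees with $I_\alpha$, so that $M'-I_\alpha$ is a model of $Q=P/I_\alpha$. Then $M'$ agrees with the next move $M[D]$. For (u) this holds because $M'\subseteq M$, for (c) because $M'-I_\alpha$ is a model, and for (s) and (k) because $M\cap D$ is a minimal model of $Q_D$. By induction $M'=M$. \qed
\end{proof}

The restriction on chains is needed, as Yablo's paradox \cite{Yablo} shows.

\begin{proposition}[Infinite chains exclude Splitting and Minimality]\label{p:yablo}
No semantics for all programs has Existence, Relevance and Minimality. None has Existence, Reduction and Splitting.
\end{proposition}
\begin{proof}
Let $P$ have the rules $p_n\leftarrow\dnot q_n$ and $q_n\leftarrow p_m$, for all natural numbers $n<m$. Let $M\in\Sem(P)$. Suppose that some $a\in M$ has no rule with body true in $M$, and put $U=cl(a)$. As $P$ has no loops, $a$ occurs in no body of $P_U$.

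Then $(M\cap U)\setminus\{a\}$ is a model of $P_U$, which contradicts Relevance and Minimality. Also $U\setminus\{a\}$ is closed and $P_U/M[U\setminus\{a\}]$ has no rules, so Splitting and Reduction would give $a\notin M$.

Under either set of assumptions, then, every atom of $M$ has a rule with a true body. Thus $p_n\in M$ iff no $p_m$ with $m>n$ is in $M$. If some $p_n\in M$, this gives both $p_{n+1}\notin M$ and $p_{n+1}\in M$. If there is none, it gives $p_0\in M$. \qed
\end{proof}

\subsection{Cumulativity}

\begin{lemma}[Atoms true in all LR models preserve sites]\label{l:cum}
Every $L\subseteq\bigcap\LR(Q)$ preserves every site $D$ of $Q$.
\end{lemma}
\begin{proof}
Each option of $D$ is a state, so it agrees with an LR model by Theorem \ref{t:exist}. Hence every option makes $D\cap L$ true.

In kind (u) it follows that $D\cap L=\emptyset$, so $D$ is unfounded in $Q/L$. In kind (k) each atom is false in some option, so again $D\cap L=\emptyset$, and $(Q/L)_D=Q_D$. In kind (c), $L\cup N$ is a model of $Q$ for every model $N$ of $Q/L$, so $D-L$ consists of classical consequences of $Q/L$. In kind (s), $D\cap L$ is included in every stable model of $Q_D$. It is thus a greedy move on $Q_D$, and Lemma \ref{l:tame} applies. \qed
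\end{proof}

\begin{theorem}[LR is cumulative]\label{t:cum}
For every program $P$ and every finite or infinite $K\subseteq\bigcap\LR(P)$, $\LR(P\cup K)=\LR(P)$.
\end{theorem}
\begin{proof}
Since $(P\cup K)/K=P/K$, Reduction gives $\LR(P\cup K)=\{K\cup N:N\in\LR(P/K)\}$. It suffices to show, for $M\supseteq K$, that $M\in\LR(P)$ iff $M-K\in\LR(P/K)$. As $K$ is safe, $M$ is a model of $P$ iff $M-K$ is a model of $P/K$.

Let $I$ be a state of $P$. It is consistent with $K$ by Theorem \ref{t:exist}, and $K-I\subseteq\bigcap\LR(P/I)$ by Theorem \ref{t:order}(b). By Lemma \ref{l:cum}, $K-I$ preserves all sites of $P/I$. Applying this at each stage of a run shows that $I-K$ is a state of $P/K$.

$\Rightarrow$: Let $M$ agree with a final state $I$. Every model of $P/I$ is an LR model of $P/I$. So $K-I$ is a site of kind (c) of $P/I$, and must be empty. Hence $(P/K)/(I-K)=P/I$, and $I-K$ is a final state of $P/K$ that agrees with $M-K$.

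$\Leftarrow$: Let $I$ be a state of $P$ that agrees with $M$, and let $D$ be a site of $P/I$. Then $I-K$ is a state of $P/K$ that agrees with $M-K$, and $D-K$ is a site of $P/(I\cup K)$. By Theorem \ref{t:order}(a) for $P/K$, $M[D-K]$ is one of its options. By preservation, $M[D]$ is an option of $D$. Theorem \ref{t:order}(a) for $P$ gives $M\in\LR(P)$. \qed
\end{proof}

In particular, $\LR$ is admissible.

\subsection{Closeness to the Stable Models}

\begin{theorem}[LR adds no model to tame or order-consistent programs]\label{t:oc}
If $P$ is tame or order-consistent, then $\LR(P)=\SM(P)$.
\end{theorem}
\begin{proof}
By Extension it suffices to show that each $M\in\LR(P)$ is stable. If $P$ is tame, apply Theorem \ref{t:order}(a) to the site $\At(P)$ of kind (s).

Let $(U_\alpha)$ witness order-consistency. We show by induction that $(M[U_\alpha])$ is a run. The set $D=U_{\alpha+1}\setminus U_\alpha$ is closed in $P/M[U_\alpha]$, and the corresponding part $P_{U_{\alpha+1}}/M[U_\alpha]$ is signed. By Proposition \ref{p:signed}, $D$ is a site of kind (s). By Theorem \ref{t:order}(a), $M[D]$ is an option. This extends the run, and shows that $M\cap D$ is a stable model of that part. Proposition \ref{p:sm}(c) gives $M\in\SM(P)$. \qed
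\end{proof}

For any admissible $\Sem$ and finite $Q$, Cumulativity and Reduction give
\begin{equation}\label{eq:adm}
\Sem(Q)=\{K\cup N:N\in\Sem(Q/K)\}\quad\text{for all }K\subseteq\textstyle\bigcap\Sem(Q).
\end{equation}

\begin{theorem}[On finite programs, LR is stable whenever possible]\label{t:opt}
For a finite program $P$ the following are equivalent:
\begin{enumerate}
\item[(i)] $\Sem(P)=\SM(P)$ for some admissible semantics $\Sem$;
\item[(ii)] $P$ is tame;
\item[(iii)] $\LR(P)=\SM(P)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem \ref{t:oc} gives (ii)$\Rightarrow$(iii), and the admissibility of $\LR$ gives (iii)$\Rightarrow$(i). Assume (i).

Let $Q$ be finite with $\Sem(Q)=\SM(Q)$, let $m$ be a greedy move on $Q$, and let $N\in\Sem(Q/m)$. Then $m^+\cup N\in\Sem(Q)$. This follows from Reduction for (g1), from \eqref{eq:adm} for (g2), and from Extension and Splitting for (g3). So $m^+\cup N$ is stable, and $N\in\SM(Q/m)$ by Proposition \ref{p:sm}(e). With Extension we get $\Sem(Q/m)=\SM(Q/m)$, and the argument can be repeated.

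A greedy state $J$ of $P$ is reached by finitely many non-empty moves. Hence $J^+\cup N\in\SM(P)$ for every $N\in\Sem(P/J)$. Existence provides such an $N$, so $P$ is tame. \qed
\end{proof}

\begin{theorem}[A characterization of LR]\label{t:great}
Let $\Sem$ be admissible, have Minimality on finite programs, and equal $\SM$ on the programs described in Theorem \ref{t:opt}. Then $\Sem(P)\subseteq\LR(P)$ for all finite $P$.
\end{theorem}
\begin{proof}
We use induction on the number of atoms, the case of none being trivial. Let $M\in\Sem(P)$, and take a non-empty site $D$, which exists by Theorem \ref{t:split}. Then $M[D]$ is an option and $M\setminus D\in\Sem(P/M[D])$. This follows from Reduction in kind (u), from \eqref{eq:adm} in kind (c), from Splitting and $\Sem(P_D)=\SM(P_D)$ in kind (s), and from Splitting and Minimality in kind (k). The induction hypothesis and Theorem \ref{t:order}(b) give $M\in\LR(P)$. \qed
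\end{proof}

\subsection{Complexity}

The input is a finite ground program and a set of literals, the query. \emph{Brave reasoning} asks whether some selected model satisfies the query, and \emph{cautious reasoning} asks whether all do. The lower bound combines the saturation technique of Eiter and Gottlob \cite{EG} with the isolation lemma of Valiant and Vazirani \cite{VV}.

\begin{theorem}[Every admissible semantics is hard for the second level]\label{t:hard}
For every admissible $\Sem$, brave reasoning is $\Sigma_2^P$-hard and cautious reasoning is $\Pi_2^P$-hard, under polynomial-time randomized reductions with error below $1/4$. If $\Sem$ has Minimality, the same holds under polynomial-time many-one reductions.
\end{theorem}
\begin{proof}
Let $\psi$ be a CNF formula over $x_1,\dots,x_k,y_1,\dots,y_n$, with $n\geq1$. It is $\Sigma_2^P$-complete to decide whether some assignment $\sigma$ to the $x_i$ makes $\psi(\sigma,\cdot)$ unsatisfiable.

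Let $B$ have the rules $x_i\leftarrow\dnot x_i'$ and $x_i'\leftarrow\dnot x_i$. Let $G_\psi$ have the rules
\[ y_j\leftarrow\dnot y_j'\qquad y_j'\leftarrow\dnot y_j\qquad y_j\leftarrow w\qquad y_j'\leftarrow w, \]
and one rule with head $w$ for each clause. The body of that rule arises from the clause by replacing the literals $x_i$, $\neg x_i$, $y_j$, $\neg y_j$ with $\dnot x_i$, $x_i$, $y_j'$, $y_j$, respectively.

Each member of $\Sem(B)$ determines an assignment $\sigma$, and by Extension every $\sigma$ occurs. Evaluating $B\cup G_\psi$ by such a member leaves a program $G_{\psi,\sigma}$ over $A=\{w,y_1,y_1',\dots,y_n,y_n'\}$. For an assignment $\tau$ to the $y_j$, let $N_\tau$ contain $y_j$ when $\tau$ makes $y_j$ true, and $y_j'$ otherwise.

The only model of $G_{\psi,\sigma}$ containing $w$ is $A$. Any other model includes some $N_\tau$, and every $\tau$ for which it does so satisfies $\psi(\sigma,\cdot)$. Conversely, $N_\tau$ is a model for each satisfying $\tau$. We draw three conclusions.
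\begin{enumerate}
\item If $\psi(\sigma,\cdot)$ is unsatisfiable, then $A$ is the only model.
\item If it is satisfiable, then no minimal model contains $w$.
\item If it has exactly one solution $\tau$, then $\Sem(G_{\psi,\sigma})=\{N_\tau\}$.
\end{enumerate}
To see 3, note that the only models are $N_\tau$ and $A$, so \eqref{eq:adm} applies with $K=N_\tau$. As $N_\tau$ is a model, every rule of $G_{\psi,\sigma}/N_\tau$ has a positive body atom. All atoms of that program thus form an unfounded set, and Reduction makes them false.

If $\Sem$ has Minimality, then by 1, 2, Existence and Splitting, some member of $\Sem(B\cup G_\psi)$ contains $w$ iff $\psi$ is a positive instance.

For the general case we use the isolation lemma \cite{VV}. It says that, given $n$, one can sample in polynomial time a system $h$ of parity equations in the $y_j$ such that each non-empty $Y\subseteq\{0,1\}^n$ contains exactly one solution of $h$ with probability at least $1/(8n)$.

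Sample $t=8n(k+2)$ independent systems $h_1,\dots,h_t$. Write $\psi\wedge h_l$ as a CNF formula $\psi_l$, using further $y$-variables whose values are determined by the original ones. Let $P$ consist of $B$, of copies of $G_{\psi_1},\dots,G_{\psi_t}$ that share only the $x_i$, and of the rule $z\leftarrow w_1,\dots,w_t$. Here $w_l$ is the $l$-th copy of $w$.

If $\sigma$ witnesses a positive instance, then Extension, Existence and Splitting give a member of $\Sem(P)$ that extends $\sigma$. By 1 it contains every $w_l$, hence $z$. For a negative instance, the probability that for some $\sigma$ no $\psi_l(\sigma,\cdot)$ has exactly one solution is at most $2^ke^{-(k+2)}<1/4$. Outside that event, Splitting and 3 show that each member of $\Sem(P)$ omits some $w_l$. By Splitting and Reduction it then omits $z$.

For cautious reasoning, use the queries $\{\dnot w\}$ and $\{\dnot z\}$ and the complementary problem. \qed
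\end{proof}

\begin{theorem}[LR attains these bounds]\label{t:compl}
With $\LR$, brave reasoning is $\Sigma_2^P$-complete and cautious reasoning is $\Pi_2^P$-complete.
\end{theorem}
\begin{proof}
Hardness is Theorem \ref{t:hard}. For membership we avoid having to certify tameness. If $Q$ is finite, $U$ is closed and $N\in\SM(Q_U)$, then $N\in\LR(Q_U)$. So $N[U]$ is a state of $Q$ by Theorem \ref{t:split} and Lemma \ref{l:local}, whether or not $Q_U$ is tame. Every move of kind (s) has this form. The LR models of $P$ are therefore exactly the total ends of sequences of non-empty moves of kinds (u), (c), (k) and (g3). Such a sequence has at most $|\At(P)|$ steps.

Guess the sequence. Being unfounded, closed, minimal closed or stable can be checked in polynomial time. Classical consequence and minimality of a model can be checked with an NP oracle. For each knot $C$, guess also a greedy run of $Q_C$ with at most $|C|$ moves. The oracle verifies its moves (g2), and verifies that no stable model of $Q_C$ agrees with its end.

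Finally, test the query. This puts both brave reasoning and the complement of cautious reasoning in $\mathrm{NP}^{\mathrm{NP}}=\Sigma_2^P$. \qed
\end{proof}

\subsection{Comparisons}

Theorem \ref{t:main} provides the existence, relevance, cumulativity and extension properties stated for MH in \cite{PP}, without the restriction on chains, and with the same complexity on finite programs. Agreement with the Well-Founded Model is asserted there for one model; here it holds for all. This reflects a difference in design. Pinto and Pereira deliberately keep some models that contradict the Well-Founded Model, through their notion of layered support, and Reduction excludes them. They also suggest dropping minimality to reach NP. By Theorem \ref{t:hard}, that cannot give an admissible semantics unless $\Sigma_2^P$ reduces randomly to NP.

On chain-free programs, LR models still arise from positive hypotheses. Let $M\in\LR(P)$, and let $H$ consist of the atoms of $M$ that occur negated in $P$. The set $L=\Gamma_{P\cup H}(H)$ lies between $H$ and $M$, so the three sets give the same reduct. Hence $L$ is a model of $P$, and $L=M$ by Minimality. Proposition \ref{p:sm}(d) then shows that $\WFM(P\cup H)$ is total, with true atoms $M$.

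The closest later work is that of Abrantes and Pereira \cite{AP}, who classify extensions of SM on finite programs. Cumulativity as an equality of sets of models appears there. Their Cyan semantics combines existence, relevance and cumulativity; it is built from minimal models and the repeated storing of consequences. These three properties were also announced for the Revised Stable Models \cite{RSM} and, together with infinite chains and compliance with the Well-Founded Model, for the Tight Semantics \cite{Tight}. The mere combination of the three is thus not new. To our knowledge, no earlier semantics was shown to combine them with exact agreement with SM on all order-consistent programs, nor to have the optimality of Theorem \ref{t:opt}. We also know of no earlier lower bound for all admissible semantics.

Fages \cite{Fages} proved that order-consistent programs have stable models, and Turner \cite{Turner} proved that storing consequences leaves their stable models unchanged. By Theorem \ref{t:oc}, these results are special cases of Theorems \ref{t:exist} and \ref{t:cum}. Our use of signed components follows \cite{LT,Turner}.

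Several ingredients of the construction have precedents. Adding classical consequences to well-founded reasoning is the idea of Dix's WFS$^+$ \cite{Dix}. Alternating propagation with choices in a lowest component is the idea of the tie-breaking semantics \cite{PY}. Recursive decomposition into components, with a base semantics for those that cannot be split, is used in argumentation \cite{BGG} and, with minimal models, in logic programming \cite{NOZ}. What we add is tameness as the test for when a choice must be stable, and the proof that the four kinds of moves commute along transfinite runs.

Two other approaches fall outside Definition \ref{d:props}. Resource-based answer sets \cite{CF} always exist and are relevant, but need not be classical models. Semi-equilibrium models \cite{SEQ} coincide with the stable models whenever there are any, and the program $P_2$ shows that this is incompatible with Cumulativity.

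\section{Conclusions and Future Work}

The Last Resort semantics extends the Stable Models to all ground normal programs with existence, relevance and cumulativity. It keeps minimality and splitting on chain-free programs, and no semantics with its other properties keeps them on all programs. A finite program can retain exactly its stable models under an admissible semantics iff it is tame, and LR achieves this for all tame programs at once.

Two questions remain open. The proof of Theorem \ref{t:opt} uses the finiteness of greedy runs, and we do not know whether a corresponding statement holds for all chain-free programs. Nor do we know whether the randomization in Theorem \ref{t:hard} can be avoided for semantics without Minimality.

\end{document}
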